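\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem,algorithm,algpseudocode}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hl}{H_{1,\mathrm{lin}}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Optimal Budget for Best Arm Identification\\ in Almost Every Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the budget needed to identify the best arm of a typical high-dimensional linear bandit, with its leading constant and at every error level. Let the $K$ arms be random unit vectors in $\mathbb R^d$, where $d^{1+\kappa}\le K\le\exp(d/\log^9d)$, and let the parameter point in a random direction. With probability tending to one, the optimal budget for error probability $\delta=\Phi(-z)$ is
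\[
\Bigl(1+O\bigl(\tfrac{\log\log d}{\log d}\bigr)\Bigr)\,\Hl\Bigl((1-\omega)z+\omega\sqrt{z^2+2\log d}\Bigr)^2,
\qquad \omega=\tfrac{\sqrt{\log(K/d)}}{\sqrt{\log K}+\sqrt{\log(K/d)}},
\]
simultaneously for all $\delta$ bounded away from one. Here $\Hl$ is the hardness quantity of Yang and Tan. One parameter-free algorithm with two batches attains this budget, and no adaptive algorithm can give a better guarantee in terms of the gaps, even if it is told all of them. In particular, the error exponent is $(1+o(1))/(2\Hl)$: the factor $\log d$ that adaptation costs in the worst case disappears. For a Gaussian prior we also find the limit of the optimal success probability. It rises from zero to one along a Gaussian curve, in a window of relative width $1/\sqrt{\log d}$.
\end{abstract}

\section{Introduction}

In best arm identification, an agent samples noisy alternatives one at a time and must then name the one with the largest mean. In the fixed-budget setting, the number of samples $T$ is given and the error probability is to be minimized \citep{audibert,karnin}. In a linear bandit, the mean of each of the $K$ arms is the inner product of a known vector in $\mathbb R^d$ with an unknown parameter $\theta$. Each sample therefore carries information about many arms.

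Yang and Tan \citep{yangtan} showed that their algorithm OD-LinBAI has error probability $\exp(-\Omega(T/(H_{2,\mathrm{lin}}\log d)))$, where $H_{2,\mathrm{lin}}$ involves only the gaps of the best $d$ arms. They also showed that the factor $\log d$ is needed in the worst case. Their hard instances, however, consist of $d$ orthogonal arms and $K-d$ copies of the zero vector, so no information is shared between arms. They closed by asking for an algorithm that is optimal instance by instance. It is now known that none exists, already for independent arms \citep{degenne,goldberger}.

This leaves two questions about the instances for which the linear model is intended, those with many more arms than dimensions. What budget does such an instance typically require? Can one algorithm be optimal on most of them? We answer both. Throughout, ``almost every'' means all but a fraction that vanishes as $d\to\infty$.

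\medskip
\noindent\textbf{Main contributions.} Our results hold for every arm set that satisfies three deterministic conditions. Random subsets of the sphere and of the hypercube satisfy them.
\begin{enumerate}[label=(\roman*)]
\item We analyze a parameter-free algorithm, Iso-LinBAI, which spends nearly its whole budget on one isotropic design and the rest on a shortlist. For every $\theta$, we bound the budget it needs in terms of all $K$ gaps (Theorem~\ref{thm:upper}).

\item For every $\theta$, we prove a lower bound of the same form and with the same leading constant. It applies to all adaptive algorithms and all error levels (Theorem~\ref{thm:lower}).

\item For almost every $\theta$, the two bounds coincide and equal the formula in the abstract (Theorem~\ref{thm:typical}). When $\log K\gg\log d$ and $\delta\le1/2$, the optimal budget is
\[
(1+o(1))\,\frac{\Hl}{2}\Bigl(\sqrt{\log(d/\delta)}+\sqrt{\log(1/\delta)}\Bigr)^2 .
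\]
On these instances Iso-LinBAI also attains, up to a factor $1-o(1)$, the error exponent of the static oracle that knows $\theta$.

\item Under a Gaussian prior, we locate the threshold for identification and find the exact shape of the transition (Theorem~\ref{thm:bayes}). Below the threshold, every algorithm fails on almost every instance, even if it may output $d$ candidates.
\end{enumerate}

\noindent\textbf{Related work.}
In the fixed-confidence setting, the sample complexity as $\delta\to0$ is governed by a design quantity $\rho^*$ \citep{soare,fiez,jedra}. Bounds in terms of the top $d$ gaps appear in \citep{tao}. Less is known at moderate confidence. Katz-Samuels et al.\ \citep{peace} replaced the union bound over arms by a Gaussian width, and Chen et al.\ \citep{chen} built combinatorial problems on which a union-bound term is necessary. For $\varepsilon$-best arm identification, Maiti et al.\ \citep{maiti} proved the upper bound $O(d\varepsilon^{-2}\log(K/(d\delta)))$ and characterized non-adaptive designs up to constants. They also gave adaptive minimax lower bounds for several structured arm sets.

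In the fixed-budget setting, the logarithmic price of adaptation was discovered by Carpentier and Locatelli \citep{cl}. Minimax exponents for independent arms are studied in \citep{kth,kjh}. For linear bandits, geometry-dependent guarantees are given by Peace \citep{peace} and by the reduction FC2FB \citep{fc2fb}, both with extra logarithmic factors. Exact high-dimensional limits have recently been obtained for Bayes regret \citep{singhvi}. We know of no earlier result that gives the leading constant of the budget for correlated arms at a fixed error level.

Our lower bounds use several known ideas. Exchanging the best arm with a competitor is the device behind the permutation lower bounds of \citep{simulator}. Priors are a standard tool against adaptive measurements \citep{acd}. The reduction to binary tests and the form of the second-order term follow finite-blocklength channel coding \citep{ppv}. The exact analysis of adaptively chosen Gaussian tests is known from differential privacy \citep{smith}. What we add is that, after a very small random perturbation of $\theta$, no algorithm can collect noticeably more than the average information about more than $d\,\mathrm{polylog}(d)$ arms.

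\section{Problem setup and preliminaries}

\noindent\textbf{Best arm identification in linear bandits.}
The agent knows $a(1),\dots,a(K)\in\mathbb R^d$. At step $n$ it chooses an arm $A_n$, using the past and private randomness. It observes $X_n=\ip{\theta}{a(A_n)}+\zeta_n$, where the $\zeta_n$ are independent $\mathcal N(0,1)$ variables. After at most $T$ steps it outputs an arm.

When analyzing a given $\theta$, we label the arms so that the means $p(i)=\ip{\theta}{a(i)}$ satisfy $p(1)>p(2)\ge\dots\ge p(K)$. The agent does not know this labeling. The ordered gaps are $\Delta_k=\Delta_k(\theta)=p(1)-p(k)$ for $k\ge2$. As in \citep{yangtan}, we put $\Delta_1=\Delta_2$ and
\[
\Hl=\sum_{k=1}^d\Delta_k^{-2},\qquad H_{2,\mathrm{lin}}=\max_{2\le k\le d}k\Delta_k^{-2}.
\]
For a distribution $\pi$ on the arms, let $V(\pi)=\sum_i\pi_ia(i)a(i)^\top$. With $\|y\|_W^2=y^\top Wy$, define
\[
\rho^*=\inf_{\pi:V(\pi)\succ0}\ \max_{k\ge2}\ \|a(1)-a(k)\|^2_{V(\pi)^{-1}}/\Delta_k^2 .
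\]

\noindent\textbf{The optimal budget of an instance.}
A single $\theta$ is solved by guessing, so instance optimality needs a comparison class. We keep the arm set fixed and take the parameters whose ordered gaps are at least as large:
\[
\mathcal E(\theta)=\{\theta':\Delta_k(\theta')\ge\Delta_k(\theta)\text{ for all }k\ge2\}.
\]
Let $T^*(\theta,\delta)$ be the least budget with which some algorithm has error probability at most $\delta$ on all of $\mathcal E(\theta)$. That algorithm may depend on $\delta$ and on all the gaps of $\theta$. Thus $T^*$ is the best possible gap-dependent guarantee for the given arm set.

\medskip
\noindent\textbf{Conventions.}
Fix $\kappa\in(0,1/2)$. We assume throughout that $K\ge d^{1+\kappa}$, that $0<\delta\le1-\kappa$, and that $d$ is sufficiently large in terms of $\kappa$. The positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\kappa$. Put
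\[
\ell=\log d,\quad \eps=\frac1\ell,\quad \iota=\frac{\log\ell}{\ell},\quad \gamma=\ell^{-4},\quad R=\frac d{\ell^4},\quad N=\lceil d\ell^8\rceil .
\]
Let $\Phi$ be the standard Gaussian distribution function and let $z=\Phi^{-1}(1-\delta)$. Since $z\ge\Phi^{-1}(\kappa)$, the Gaussian hazard rate is bounded below near $z$. This and the usual tail estimate give
\begin{equation}\label{eq:z1}
\Phi(-z-\eps)\le e^{-c\eps}\delta,\qquad \Phi(-z+\eps)\ge e^{c\eps}\delta,\qquad e^{-z^2}\le C\delta .
\end{equation}
Because $z$ is bounded below, we also have
\begin{equation}\label{eq:z2}
z+x\ge\tfrac12(1+|z|+x)\qquad\text{whenever }x\ge\sqrt{\log\ell}.
\end{equation}

\noindent\textbf{Generic arm sets.}
We call a set of $K$ unit vectors \emph{generic} if the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item $|\ip{a(i)}{a(j)}|\le\gamma$ for all $i\ne j$.
\item $\bigl\|\frac dK\sum_ia(i)a(i)^\top-I\bigr\|\le\eps$ in operator norm.
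\item For every $W$ with $0\preceq W\preceq I$ and $\tr W\le R$, at most $N$ arms satisfy $\|a(i)\|_W^2>(1+\eps)R/d$.
\end{enumerate}
For a projection $W$ of rank about $R$, condition (G3) says that few arms have noticeably more than the average share of their length in its range.

\begin{proposition}\label{prop:generic}
Let $d^{1+\kappa}\le K\le\exp(d/\ell^9)$. Draw $K$ arms independently and uniformly from the unit sphere, or from $\{\pm d^{-1/2}\}^d$. The arm set is generic with probability at least $1-1/d$.
\end{proposition}

The proof is in Appendix~\ref{app:generic}.

\section{Algorithm}

Algorithm~\ref{alg} uses a shortlist of size $L=2\lceil d/\ell^5\rceil$.

\begin{algorithm}[h]
\caption{Isotropic screening for linear best arm identification (Iso-LinBAI)}\label{alg}
\textbf{Input:} a generic arm set and a budget $T\ge d\ell^4$.
\begin{algorithmic}[1]
\State Set $n=T-\lceil\eps T\rceil$.
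\State Draw $A_1,\dots,A_n$ independently and uniformly, without pulling them. Repeat until $V=\sum_{i\le n}a(A_i)a(A_i)^\top$ satisfies $\|\frac dnV-I\|\le3\eps$.
\State Pull $A_1,\dots,A_n$ and compute $\hat\theta=V^{-1}\sum_{i\le n}a(A_i)X_i$.
\State Shortlist the $L$ arms with the largest values of $\ip{\hat\theta}{a(i)}$.
\State Pull each shortlisted arm $\lfloor\eps T/L\rfloor$ times.
\end{algorithmic}
\textbf{Output:} the shortlisted arm with the largest sample mean in Line 5.
\end{algorithm}

By (G2) and the matrix Chernoff bound stated in Appendix~\ref{app:generic}, each attempt in Line 2 succeeds with probability at least $1/2$. The algorithm thus runs in expected polynomial time. It needs neither $\delta$ nor any information about $\theta$.

\begin{remark}
Lines 2--4 are essentially the first phase of OD-LinBAI \citep{yangtan}, which uses a G-optimal design to cut the $K$ arms down to $\lceil d/2\rceil$. OD-LinBAI gives that phase a fraction $1/\lceil\log_2d\rceil$ of the budget. Our results show that on a typical instance it should receive almost all of it.
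\end{remark}

\section{Main results}

In this section the arm set is generic. Both bounds are expressed through
\[
\Psi_b(\theta,\delta)=d\,\max_{b<k\le K}\frac{\bigl(z+\sqrt{2\log(k/b)}\bigr)_+^2}{\Delta_k^2}.
\]
To interpret it, suppose that each mean is observed with independent noise of variance $d/T$. Then $\Psi_b$ is approximately the budget at which the best arm ranks among the top $b$ with probability $1-\delta$. We use two values of $b$, both within polylogarithmic factors of $d$:
\[
m=L/\ell^2,\qquad M=N\ell^3 .
\]

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For every $\theta$ with a unique best arm, Iso-LinBAI has error probability at most $\delta$ on all of $\mathcal E(\theta)$ whenever
\[
T\ge\max\Bigl\{(1+40\eps)\Psi_m(\theta,\delta),\ \ \frac{16\,\ell L\log(d/\delta)}{\Delta_2^2},\ \ d\ell^4\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The first term pays for the shortlist and the second for the final selection.

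\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every $\theta$ with a unique best arm,
\[
T^*(\theta,\delta)\ge(1-10\eps)\,\Psi_M(\theta,\delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We lower the best arm and raise a competitor $j$ to take its place. If $V$ is the design matrix, the evidence about this change is proportional to $\|a(j)\|_V^2$, whose average over $j$ is about $T/d$. An average does not give a sharp bound, because a design of low rank can exceed it on a constant fraction of the arms.

We therefore add $\mathcal N(0,\eta^2I)$ noise to the parameter. This replaces $V$ by $V(I+\eta^2V)^{-1}$, whose eigenvalues are capped, and (G3) then allows at most $N$ favored arms. The perturbation is small enough to keep the parameter in $\mathcal E(\theta)$, except with probability much smaller than $\delta$.

\subsection{The optimal budget of a typical instance}

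Define
\[
\omega=\frac{\sqrt{\log(K/d)}}{\sqrt{\log K}+\sqrt{\log(K/d)}},\qquad
T^\circ(\theta,\delta)=\Hl\Bigl((1-\omega)z+\omega\sqrt{z^2+2\log d}\Bigr)^2 .
\]

\begin{theorem}\label{thm:typical}
Let $g\sim\mathcal N(0,I)$. With probability $1-o(1)$, the following hold for $\theta=\sigma g$, simultaneously for all $\sigma\in(0,\ell^{-3}]$ and all $\delta\in(0,1-\kappa]$.
\begin{enumerate}[label=(\roman*)]
\item $(1-C\iota)\,T^\circ(\theta,\delta)\le T^*(\theta,\delta)\le(1+C\iota)\,T^\circ(\theta,\delta)$.
\item With any budget $T\ge(1+C\iota)\,T^\circ(\theta,\delta)$, Iso-LinBAI has error probability at most $\delta$ on all of $\mathcal E(\theta)$.
\item $H_{2,\mathrm{lin}}=(1+O(\iota))\Hl$ and $\rho^*\ge(1-C\iota)\Hl$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:typical}. Since $\|g\|\approx\sqrt d$, the theorem covers every nonzero $\theta$ of norm at most one outside a vanishing fraction of directions. The bound on $\sigma$ serves only to ensure that $T^\circ\ge d\ell^4$.

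\begin{remark}
Although $T^\circ$ is written in terms of the top $d$ gaps, the decisive competitors lie further down. For constant $\delta$, the proof shows that the maximum in $\Psi_b$ is nearly attained at rank $d^{\,2-\log d/\log K+o(1)}$.
\end{remark}

The next theorem needs no comparison class. It concerns the success probability averaged over $\theta$.

\begin{theorem}\label{thm:bayes}
Let $\theta\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le\ell^{-3}$, and fix $z\in\mathbb R$. Suppose that, as $d\to\infty$,
\[
T=T_c\Bigl(1+(z+o(1))\sqrt{\frac{2\log K}{\log d\,\log(K/d)}}\Bigr),\qquad T_c=\frac{d\log(K/d)}{\sigma^2\log d}.
\]
Then Iso-LinBAI succeeds with probability $\Phi(z)+o(1)$. Every algorithm succeeds with probability at most $\Phi(z)+o(1)$, even if it knows $\sigma$ and need only output $d$ arms that include the best one.
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. For any fixed $\alpha\in(0,1)$, the optimal success probability therefore tends to zero at $(1-\alpha)T_c$ and to one at $(1+\alpha)T_c$. On a typical instance, $T_c=(1+o(1))\,2\omega^2\Hl\log d$.

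\subsection{Comparisons to other algorithms}

The comparisons concern the typical instances of Theorem~\ref{thm:typical}, where $T^*\asymp\Hl\log(d/\delta)$. The earlier guarantees hold for arbitrary arm sets, which ours do not.

\medskip
\noindent\textbf{Comparisons to OD-LinBAI \citep{yangtan}.}
\begin{enumerate}[label=(\roman*)]
\item Its guarantee requires a budget of order $H_{2,\mathrm{lin}}\log d\,\log(K/(d\delta))$. This exceeds $T^*$ by a factor of order $\log K$ for constant $\delta$, and of order $\log d$ as $\delta\to0$.
\item A factor $\log_2d$ is lost by the algorithm itself. Its first phase makes at most $T/\log_2d+d(d+1)/2$ pulls and retains $\lceil d/2\rceil$ arms. Take $\sigma\le1/d$, so that the rounding term is $o(T_c)$. By Theorem~\ref{thm:bayes}, OD-LinBAI fails with probability tending to one whenever $T\le(1-\alpha)T_c\log_2d$.
\end{enumerate}

\noindent\textbf{Comparisons to the static oracle, Peace \citep{peace} and FC2FB \citep{fc2fb}.}
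The static oracle chooses the best fixed design with knowledge of $\theta$ and recommends by least squares. Its error exponent is $1/(2\rho^*)$. Letting $\delta\to0$ in Theorem~\ref{thm:typical} shows that Iso-LinBAI satisfies
\[
\liminf_{T\to\infty}\frac1T\log\frac1{\Pr[\text{error}]}\ \ge\ \frac{1-O(\iota)}{2\Hl}\ \ge\ \frac{1-O(\iota)}{2\rho^*}.
\]
The guarantees of Peace and FC2FB fall short of the oracle exponent by at least a logarithmic factor. For independent arms, every algorithm loses such a factor on some instance \citep{degenne,goldberger}.

\section{Conclusions and Future Work}

Almost every high-dimensional linear bandit in our range has an explicit fixed-budget complexity, and one algorithm with two batches attains it at all error levels. On these instances the hardness quantity of Yang and Tan determines the budget to first order. The term $\log d$ is added to $\log(1/\delta)$, whereas in the worst case it multiplies it.

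The results are asymptotic in $d$ and the relative error decays slowly, so we make no claim about small dimensions. We do not cover $K=O(d)$, nor $K=c^d$, which is the range of the random benchmark in \citep{yangtan}. It would be interesting to find the threshold in those ranges, and for clustered arm sets, which violate (G1).

\appendix

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

We use two standard inequalities.

\emph{Matrix Chernoff} \citep{tropp}. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, whose mean has its spectrum in $[\mu_-,\mu_+]$. The sum has its spectrum in $[(1-\eps)\mu_-,(1+\eps)\mu_+]$ except with probability $2de^{-\eps^2\mu_-/3}$.

\emph{Hanson--Wright} \citep{rv}. If $g$ has independent standard Gaussian or Rademacher entries, then
\[
\Pr\bigl[|g^\top Wg-\tr W|>y\bigr]\le2\exp\bigl(-c\min\{y^2/\|W\|_F^2,\ y/\|W\|\}\bigr).
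\]

In both models, a given pair of arms violates (G1) with probability at most $2e^{-d\gamma^2/2}$. Hence (G1) fails with probability at most $\exp(2d/\ell^9-d/(2\ell^8))$. By matrix Chernoff, (G2) fails with probability at most $2d\exp(-d^\kappa/(3\ell^2))$.

Fix $W$ as in (G3). Then $\|W\|\le1$ and $\|W\|_F^2\le R$, so Hanson--Wright gives
\[
\Pr\bigl[\|a(i)\|_W^2>(1+\eps/2)R/d\bigr]\le Ce^{-c\eps^2R}=Ce^{-cd/\ell^6}.
\]
For the sphere, write $a(i)=g/\|g\|$ and apply the inequality to both $W$ and $I$.

The set of admissible $W$ contains a $1/d$-net in operator norm of size at most $(3d)^{d^2}$, and $1/d\le\eps R/(2d)$. If (G3) fails, then for some $W$ in the net, $N$ arms exceed $(1+\eps/2)R/d$. This has probability at most
\[
(3d)^{d^2}\bigl(CKe^{-cd/\ell^6}\bigr)^N\le\exp(2d^2\ell-c'd^2\ell^2).
\]
Each of the three failure probabilities is $o(1/d)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

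The required budget does not increase when the gaps increase, so it suffices to bound the error at $\theta$.

Condition on the design and put $s^2=d/((1-3\eps)n)$. Then $\hat\theta-\theta\sim\mathcal N(0,V^{-1})$, with
\[
(1-6\eps)s^2I\preceq V^{-1}\preceq s^2I,\qquad s^{-2}\ge(1-5\eps)T/d .
\]
Let $Y_k=\ip{\hat\theta-\theta}{a(k)}/s$ and $h=\eps(1+|z|)$. For $k>L/2$, let
\[
x_k=\sqrt{2\log(k/m)},\qquad y_k=(1+\eps)x_k+h .
\]
Here $k/m>\ell^2/2$, so \eqref{eq:z2} applies to $x_k$. The hypothesis on $T$ gives
\begin{equation}\label{eq:margin}
\Delta_k/s\ge(1+14\eps)(z+x_k)\ge z+6h+y_k .
\end{equation}

Let $J$ count the arms $k>L/2$ with $Y_k\ge y_k$. If arm 1 misses the shortlist, at least $L/2$ arms $k>L/2$ satisfy $Y_k\ge Y_1+\Delta_k/s$. By \eqref{eq:margin}, either $Y_1<-z-6h$ or $J\ge L/2$.

The standard deviation $\nu$ of $Y_1$ lies in $[1-6\eps,1]$, so $\nu(z+\eps)\le z+6h$. By \eqref{eq:z1},
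\begin{equation}\label{eq:e1}
\Pr[Y_1<-z-6h]\le\Phi(-z-\eps)\le e^{-c\eps}\delta .
\end{equation}

To bound $J$, let $r=\lceil4\ell^2\rceil$, so that $r\gamma\le\eps$ and $r\le L/4$. Let $S$ be a set of $r$ indices above $L/2$. By (G1), the variance of $\sum_{k\in S}y_kY_k$ is at most $\|\sum_{k\in S}y_ka(k)\|^2\le(1+\eps)\sum_{k\in S}y_k^2$. Therefore
\[
\Pr[Y_k\ge y_k\text{ for all }k\in S]\le\exp\Bigl(-\frac{\sum_{k\in S}y_k^2}{2(1+\eps)}\Bigr)\le\prod_{k\in S}e^{-h^2/4}\Bigl(\frac mk\Bigr)^{1+\eps}.
\]
Since $\sum_{k>L/2}(m/k)^{1+\eps}\le m/\eps=L/\ell$, summing over $S$ gives $\E\binom Jr\le(e^{-h^2/4}L/\ell)^r/r!$. Also $\binom{L/2}r\ge(L/4)^r/r!$. Markov's inequality yields
\begin{equation}\label{eq:e2}
\Pr[J\ge L/2]\le(4/\ell)^re^{-rh^2/4}\le e^{-z^2}/d\le C\delta/d .
\end{equation}

In Line 5, each shortlisted arm is pulled $n'\ge\eps T/(2L)\ge8\Delta_2^{-2}\log(d/\delta)$ times. If arm 1 is shortlisted, it loses with probability at most $Le^{-n'\Delta_2^2/4}\le\delta/d$. Adding \eqref{eq:e1} and \eqref{eq:e2}, the error probability is at most $(e^{-c\eps}+C/d)\delta\le\delta$. \qed

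\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Consider an algorithm that makes at most $T$ pulls, where $T>0$ is real, and outputs a set $\mathcal L$ of at most $d$ arms. Put $\eta^2=R/T$. Let $\bar P_\vartheta$ be the law of the interaction when the parameter is $\vartheta+\xi$, where $\xi\sim\mathcal N(0,\eta^2I)$ is drawn once at the start.

\begin{lemma}\label{lem:converse}
There are measurable functions $q_j:\mathbb R^d\to[0,1]$ such that, for all $\vartheta$, all arms $j$ and all $t>0$,
\[
\sum_{i=1}^Kq_i(\vartheta)\le2N,\qquad
\bar P_{\vartheta+ta(j)}[j\in\mathcal L]\le\Phi\Bigl(\Phi^{-1}(q_j(\vartheta))+t\sqrt{(1+\eps)T/d}\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume that exactly $n_0=\lfloor T\rfloor$ pulls are made. Write $\alpha_n=a(A_n)$ and
\[
V_n=\sum_{i\le n}\alpha_i\alpha_i^\top,\qquad \Sigma_n=(\eta^{-2}I+V_n)^{-1},\qquad W_n=I-\eta^{-2}\Sigma_n=I-(I+\eta^2V_n)^{-1}.
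\]
The matrices $W_n$ increase with $n$. They satisfy $0\preceq W_n\preceq I$ and $\tr W_n\le\eta^2\tr V_n\le R$.

Let $E_j$ be the event that $j\in\mathcal L$ or $\|a(j)\|^2_{W_{n_0}}>(1+\eps)R/d$, and put $q_j(\vartheta)=\bar P_\vartheta[E_j]$. By (G3), at most $N+d\le2N$ of these events occur on any run. This proves the first claim.

Under $\bar P_\vartheta$, given the algorithm's random seed and the past, the reward $X_n$ is Gaussian. Its mean is $\alpha_n^\top\Sigma_{n-1}(\eta^{-2}\vartheta+\sum_{i<n}\alpha_iX_i)$ and its variance is $\nu_n=1+\alpha_n^\top\Sigma_{n-1}\alpha_n$. Let $Z_n$ be $X_n$ standardized by this mean and variance. Then $Z_n$ is conditionally $\mathcal N(0,1)$ under $\bar P_\vartheta$ and conditionally $\mathcal N(c_n,1)$ under $\bar P_{\vartheta+ta(j)}$, where
\[
c_n=t\eta^{-2}\alpha_n^\top\Sigma_{n-1}a(j)/\sqrt{\nu_n}.
\]
The value $c_n$ is known before $X_n$ is observed. The Sherman--Morrison identity $\Sigma_{n-1}-\Sigma_n=\Sigma_{n-1}\alpha_n\alpha_n^\top\Sigma_{n-1}/\nu_n$ gives
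\[
\sum_{i\le n}c_i^2=t^2\eta^{-4}a(j)^\top(\Sigma_0-\Sigma_n)a(j)=t^2\,\frac TR\,\|a(j)\|^2_{W_n}.
\]

Let $D=t\sqrt{(1+\eps)T/d}$. Stop the interaction just before observing $X_n$, at the first $n$ for which this sum exceeds $D^2$. If we stop in this way, then $E_j$ holds. Otherwise we see the entire run. In both cases the stopped run determines whether $E_j$ holds.

Append one observation with conditional law $\mathcal N(0,1)$ under the first measure and $\mathcal N(c',1)$ under the second. Choose $c'\ge0$ so that the squared shifts of all the observations sum to exactly $D^2$. Let $S=\sum c_iZ_i$, summed over these observations. The likelihood ratio of the extended run is $e^{S-D^2/2}$.

Under the first measure, successive conditioning gives $\E e^{yS-y^2D^2/2}=1$ for every real $y$, so $S\sim\mathcal N(0,D^2)$. By the Neyman--Pearson lemma, an event of probability $q$ under the first measure has probability at most $\Phi(\Phi^{-1}(q)+D)$ under the second. Apply this to $E_j\supseteq\{j\in\mathcal L\}$.
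\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $i>M$, let $x_i=\sqrt{2\log(i\ell/M)}$, to which \eqref{eq:z2} applies. Put
\[
T_0=d\max_{M<i\le K}(z+x_i)^2/\Delta_i^2\ \ge\ \Psi_M(\theta,\delta).
\]
Let $k$ attain the maximum and let $T=(1-10\eps)T_0$. Suppose that an algorithm with at most $T$ pulls has error probability at most $\delta$ on $\mathcal E(\theta)$.

\emph{The alternatives.} Define
\[
\vartheta=(1+\eps)\theta-\Delta_ka(1),\qquad t_j=(1+\eps)\Delta_j+\eps\Delta_k\le(1+2\eps)\Delta_k\quad(2\le j\le k).
\]
Let $F$ be the event that $|\ip{\xi}{a(i)}|\le\frac\eps4\Delta_{i\vee k}$ for every $i$, where $i\vee k=\max\{i,k\}$. Put $\theta'=\vartheta+t_ja(j)+\xi$. On $F$, condition (G1) gives, for $i\notin\{1,j\}$,
\begin{align*}
\ip{\theta'}{a(j)-a(i)}&\ge(1+\eps)(\Delta_i-\Delta_j)-2\gamma\Delta_k+(1-\gamma)t_j-\tfrac\eps4(\Delta_i+2\Delta_k)\\
&\ge\Delta_i+(\tfrac\eps2-4\gamma)\Delta_k\ \ge\ \Delta_i .
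\end{align*}
For the former best arm it gives
\[
\ip{\theta'}{a(j)-a(1)}\ge-(1+\eps)\Delta_j+(1-\gamma)(\Delta_k+t_j)-\tfrac\eps2\Delta_k\ge(1+\tfrac\eps2-3\gamma)\Delta_k\ge\Delta_j .
\]
Hence, on $F$, arm $j$ is best under $\theta'$ and $\theta'\in\mathcal E(\theta)$.

\emph{The event $F$ is likely.} For $i\ge k$ we have $T\Delta_i^2\ge d(z+x_i)^2/2$. Since $\eps^2d/R=\ell^2$, inequality \eqref{eq:z2} gives
\[
\frac{(\eps\Delta_i/4)^2}{2\eta^2}\ge\frac{\ell^2(z+x_i)^2}{64}\ge z^2+\ell x_i^2 .
\]
Using $k>M$, we obtain
\[
\Pr[F^c]\le2e^{-z^2}\sum_{i=1}^K\Bigl(\frac M{\ell\,(i\vee k)}\Bigr)^{2\ell}\le4e^{-z^2}k\Bigl(\frac M{\ell k}\Bigr)^{2\ell}\le4e^{-z^2}M\ell^{-2\ell}\le\frac{C\delta}d .
\]
By \eqref{eq:z1}, under $\bar P_{\vartheta+t_ja(j)}$ the algorithm outputs $j$ with probability at least $1-\delta-C\delta/d\ge\Phi(z-\eps)$.

\emph{Counting.} By the choice of $T$ and \eqref{eq:z2},
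\[
t_j\sqrt{(1+\eps)T/d}\le(1-2\eps)(z+x_k)\le z-\eps+(1-\eps)x_k .
\]
Lemma~\ref{lem:converse} therefore forces, for $2\le j\le k$,
\[
q_j(\vartheta)\ge\Phi(-(1-\eps)x_k)\ge\frac{\eps x_ke^{-x_k^2/2}}{\sqrt{2\pi}}\ge\frac{N\ell}{k\sqrt{2\pi}} .
\]
These $k-1$ terms sum to at least $N\ell/6>2N$, which contradicts Lemma~\ref{lem:converse}.
\end{proof}

\section{Proof of Theorem~\ref{thm:typical}}\label{app:typical}

Put $u=\sqrt{2\log K}$ and $v=\sqrt{2\log(K/d)}$. Then $u^2-v^2=2\ell$, $v\asymp u$ and $\omega=v/(u+v)$. For $w>0$, define
\[
\psi_w(t)=\begin{cases}wt-t^2/2,&0\le t\le w,\\ w^2/2,&t>w.\end{cases}
\]
This function is concave, nondecreasing and $w$-Lipschitz. It is at least $wt/2$ on $[0,w]$, and $\psi_{\beta w}(\beta t)=\beta^2\psi_w(t)$. We write $\psi=\psi_u$, whose maximum is $\log K$.

Let $U_j=\ip{g}{a(j)}$ and $U^*=\max_jU_j$, with a labeling of the arms that does not depend on $g$. Let $\tau_k=\Delta_k(g)$ be the ordered gaps of $g$. Lemma~\ref{lem:gaps} describes them.

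\begin{lemma}\label{lem:gaps}
With probability $1-o(1)$:
\begin{enumerate}[label=(\alph*)]
\item the event $G=\{(1-2\iota)u\le U^*\le u\}$ holds;
\item $\tau_2\ge1/(u\sqrt\ell)$;
\item $\psi(\tau_k)=(1+O(\iota))\log k$ for all $\sqrt d\le k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A union bound gives $\Pr[U^*>u]\le K\Phi(-u)\le1/u$. Slepian's inequality \citep{slepian} states that increasing the correlations of standard Gaussian variables makes their maximum stochastically smaller. By (G1), $U^*$ therefore dominates $\sqrt{1-\gamma}\max_{1\le j\le K}Z_j+\sqrt\gamma Z_0$, with independent standard Gaussians $Z_j$. Since $u^2\ge2\ell$,
\[
K\Phi(-(1-\iota)u)\ge e^{\iota u^2/2}/(6u)\ge c\sqrt\ell .
\]
Thus $\max_{1\le j\le K}Z_j\ge(1-\iota)u$ with probability $1-o(1)$. As $\sqrt\gamma=o(\iota)$, part (a) follows.

For (b) and (c) we translate $g$ along an arm. Comparing Gaussian densities gives, for every measurable set $B$ and real $t$,
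\begin{equation}\label{eq:shift}
\Pr[g\in B]\le\Pr[g\in B+ta(j)]\ \sup_{g\in B}e^{tU_j+t^2/2}.
\end{equation}
By (G1), the translation changes each difference $U_j-U_i$, $i\ne j$, by $t$ times a factor in $[1-\gamma,1+\gamma]$.

(b) Take $B_j=G\cap\{j\text{ is best}\}$ and $t=2/(u\sqrt\ell)$. The sets $B_j+ta(j)$ are disjoint and lie in $\{\tau_2\ge t/2\}$. Hence $\Pr[G]\le e^{tu+t^2/2}\Pr[\tau_2\ge t/2]$, and the exponential factor is $1+o(1)$.

(c) \emph{Lower bound.} For an integer $1\le i\le u^2$, let $y=i/u$ and $t=y/(1-\gamma)$. Take
\[
B_j=G\cap\{y-1/u\le U^*-U_j<y\}.
\]
On $B_j+ta(j)$, arm $j$ is the unique best arm, so these sets are disjoint. On $B_j$ we have $U_j\le u-y+1/u$, and hence $tU_j+t^2/2\le(1+3\gamma)\psi(y)+2$.

Let $n_i$ count the arms with $U^*-U_j<i/u$. Summing \eqref{eq:shift} over $j$ and over the first $i$ slices gives $\E[n_i\mathbf 1_G]\le e^2\,i\,e^{(1+3\gamma)\psi(i/u)}$. By Markov's inequality and a union bound, with probability $1-o(1)$,
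\[
n_i\le\ell\,i^3e^{(1+3\gamma)\psi(i/u)}\qquad\text{for all }1\le i\le u^2 .
\]
Given $k\ge\sqrt d$, take $i=\lfloor u\tau_k\rfloor+1$. If $i>u^2$, then $\psi(\tau_k)\ge\log K-1$. Otherwise $k\le n_i$ and $i/2\le\psi(i/u)\le\psi(\tau_k)+1$, so
\[
\log k\le\log\ell+3\log(2\psi(\tau_k)+2)+(1+3\gamma)(\psi(\tau_k)+1).
\]
Since $\log\log k=O(\iota)\log k$, both cases give $\psi(\tau_k)\ge(1-C\iota)\log k$.

\emph{Upper bound.} On $G$, for $0\le t\le u$, the inequality $ut\le2\psi(t)$ gives
\begin{equation}\label{eq:down}
e^{-tU^*+t^2/2}\le e^{-(1-4\iota)\psi(t)}.
\end{equation}
Let $k\ge\sqrt d$ be a power of two with $(1+10\iota)\log k\le\log K$. Choose $t\le u$ with $\psi(t)=(1+10\iota)\log k$, and take
\[
B_j=G\cap\{j\text{ is best},\ \tau_k>(1+\gamma)t\}.
\]
On $B_j-ta(j)$, arm $j$ is strictly better than at least $K-k+1$ arms. No point lies in more than $k-1$ of these sets. By \eqref{eq:shift} and \eqref{eq:down},
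\[
\Pr[G,\ \tau_k>(1+\gamma)t]\le k\,e^{-(1-4\iota)\psi(t)}\le k^{-4\iota}.
\]
The sum over these $k$ is $O(d^{-2\iota}/\iota)=o(1)$. By concavity, $\psi(\tau_k)\le(1+\gamma)(1+10\iota)\log k$ then holds for all of them, with probability $1-o(1)$.

For general $k$, round up to a power of two $k'$. Either $k'$ is covered above, or $\psi(\tau_k)\le\log K\le(1+10\iota)\log k'$.
\end{proof}

Lemma~\ref{lem:calc} solves the maximization in $\Psi_b$ for this gap profile.

\begin{lemma}\label{lem:calc}
For $w>\sqrt{2\ell}$, put $v_w=\sqrt{w^2-2\ell}$ and $\lambda_w=(wz+v_w\sqrt{z^2+2\ell})/(2\ell)$. If $\lambda_w>0$, then
\[
z+\sqrt{2(\psi_w(t)-\ell)}\le\lambda_wt\qquad\text{whenever }\psi_w(t)\ge\ell .
\]
Equality holds at a point $t_w^*\in(0,w)$ where the square root equals $v_w/\sqrt{1+\lambda_w^2}$.
\end{lemma}

\begin{proof}
The number $\lambda_w$ solves $w\lambda-z=v_w\sqrt{1+\lambda^2}$. For $t\le w$ we have $2(\psi_w(t)-\ell)=v_w^2-(w-t)^2$. By Cauchy--Schwarz,
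\[
\sqrt{v_w^2-(w-t)^2}+\lambda_w(w-t)\le v_w\sqrt{1+\lambda_w^2}=w\lambda_w-z,
\]
with equality when $w-t=v_w\lambda_w/\sqrt{1+\lambda_w^2}$. The case $t>w$ follows from the case $t=w$.
\end{proof}

Write $\lambda=\lambda_u$. Since $v\asymp u$ and $z$ is bounded below,
\begin{equation}\label{eq:lambda}
\lambda\asymp\frac{u\sqrt{z^2+\ell}}\ell\ge c,\qquad \lambda_{\beta u}=(1+O(\iota))\lambda\quad\text{for }\beta=1+O(\iota).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
We work on the event of Lemma~\ref{lem:gaps}, which depends on neither $\sigma$ nor $\delta$.

\emph{The hardness quantities.} The inverse of $\psi$ on $[0,u]$ is $y\mapsto2y/(u+\sqrt{u^2-2y})$, which equals $u-v$ at $y=\ell$. Since $v^2\ge2\kappa\ell$, part (c) gives
\begin{equation}\label{eq:flat}
\tau_k=(1+O(\iota))(u-v)\qquad\text{for }d/\ell^4\le k\le N+2 .
\end{equation}
Also $u-v\le2\ell/u$, so (b) gives $\tau_2^{-2}\le4\ell^3(u-v)^{-2}$. The ranks below $d/\ell^4$ thus contribute at most $4\eps d/(\sigma(u-v))^2$ to either hardness quantity. Hence both $\Hl$ and $H_{2,\mathrm{lin}}$ equal $(1+O(\iota))d/(\sigma(u-v))^2$. Since $(u-v)\lambda=(1-\omega)z+\omega\sqrt{z^2+2\ell}$,
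\begin{equation}\label{eq:Tcirc}
T^\circ(\theta,\delta)=(1+O(\iota))\,d\lambda^2/\sigma^2 .
\end{equation}

\emph{Upper bound on $\Psi_m$.} We have $\log m=\ell-O(\log\ell)$. Take $\beta=1+C_1\iota$ with $C_1$ large. By (c), for every $k>m$,
\[
\log(k/m)\le\beta^2\psi(\tau_k)-\ell=\psi_{\beta u}(\beta\tau_k)-\ell .
\]
Lemma~\ref{lem:calc} gives $z+\sqrt{2\log(k/m)}\le\beta\lambda_{\beta u}\tau_k$. By \eqref{eq:lambda}, $\Psi_m\le(1+O(\iota))d\lambda^2/\sigma^2$.

\emph{Lower bound on $\Psi_M$.} Now take $\beta=1-C_1\iota$. Put
\[
t=t^*_{\beta u}/\beta<u,\qquad y=\psi_{\beta u}(t^*_{\beta u})=\beta^2\psi(t)>\ell,\qquad k=\lceil Me^{y-\ell}\rceil>M .
\]
Then $\log k\le(1+O(\iota))y$, with a constant that does not depend on $C_1$. For $C_1$ large, this gives $\log k<\psi(t)\le\log K$. By (c), it also gives $\psi(\tau_k)<\psi(t)$, so $\tau_k<t$. Therefore
\[
\frac{z+\sqrt{2\log(k/M)}}{\tau_k}\ge\frac{z+\sqrt{2(y-\ell)}}t=\beta\lambda_{\beta u},
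\]
and $\Psi_M\ge(1-O(\iota))d\lambda^2/\sigma^2$.

\emph{The other terms in Theorem~\ref{thm:upper}.} By \eqref{eq:z1}, $\log(d/\delta)=O(\ell+z^2)$. Using (b) and \eqref{eq:lambda},
\[
\frac{16\,\ell L\log(d/\delta)}{\Delta_2^2}\le\frac{Cdu^2(\ell+z^2)}{\ell^3\sigma^2}=O(\eps)\,\frac{d\lambda^2}{\sigma^2}.
\]
Moreover $d\lambda^2/\sigma^2\ge cd\ell^6\ge d\ell^4$. Parts (i) and (ii) now follow from \eqref{eq:Tcirc} and Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\emph{The bound on $\rho^*$.} Label the arms by rank. Let $V=V(\pi)\succ0$ and $W=RV(I+RV)^{-1}$. Then $0\prec W\preceq I$, $\tr W\le R$ and $V^{-1}=R(W^{-1}-I)$. By (G3), some $j\in\{2,\dots,N+2\}$ has $\|a(j)\|_W^2\le(1+\eps)R/d$. For $y=a(j)-a(1)$, Cauchy--Schwarz gives
\[
\|y\|^2_{V^{-1}}\ge R\Bigl(\frac{\ip{y}{a(j)}^2}{\|a(j)\|_W^2}-4\Bigr)\ge\frac{(1-\gamma)^2d}{1+\eps}-4R=(1-O(\eps))d .
\]
Hence $\rho^*\ge(1-O(\eps))d/\Delta_{N+2}^2$, which is $(1-O(\iota))\Hl$ by \eqref{eq:flat}.
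\end{proof}

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

In this appendix, constants may also depend on the fixed quantiles. We decrease $\kappa$ if necessary so that all of them exceed $\Phi^{-1}(\kappa)$. Write $\lambda(z)$ for $\lambda_u$. Expanding its definition gives
\[
\frac{d\lambda(z)^2}{\sigma^2}=T_c\Bigl(1+z\,\frac uv\sqrt{\frac2\ell}+O(\eps)\Bigr).
\]
Fix $z_-<z<z_+$. Since $\iota=o(\ell^{-1/2})$, the budget in the theorem eventually satisfies
\[
(1+C\iota)\,d\lambda(z_-)^2/\sigma^2\le T\le d\lambda(z_+)^2/\sigma^2 .
\]
By Theorem~\ref{thm:typical}(ii) and \eqref{eq:Tcirc}, Iso-LinBAI succeeds with probability at least $\Phi(z_-)-o(1)$. As $z_-$ and $z_+$ are arbitrary, it remains to prove the following claim.

\medskip
\noindent\emph{Claim.} Fix $z'>z$, and let $\lambda=\lambda(z)$ and $T=d\lambda^2/\sigma^2$. If an algorithm makes at most $T$ pulls and outputs a set $\mathcal L$ of at most $d$ arms, then $\mathcal L$ contains the best arm with probability at most $\Phi(z')+o(1)$.

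\medskip
\emph{Splitting the prior.} By \eqref{eq:lambda}, $\eta^2=R/T\asymp\sigma^2/(\ell^3u^2)$. Write $\theta=\sigma_0g+\xi$, where $\sigma_0^2=\sigma^2-\eta^2$, and $g\sim\mathcal N(0,I)$ and $\xi\sim\mathcal N(0,\eta^2I)$ are independent.

Given $g$, the best arms of $g$ and $\theta$ differ with probability at most
\[
\sum_{k\ge2}\exp\bigl(-\sigma_0^2\tau_k^2/(8\eta^2)\bigr)\le\sum_{k\ge2}\exp(-c\ell^3u^2\tau_k^2).
\]
On the event of Lemma~\ref{lem:gaps}, we have $u\tau_k\ge\ell^{-1/2}$ for all $k$, and $u\tau_k\ge\psi(\tau_k)\ge\frac12\log k$ for $k\ge\sqrt d$. The sum is then $o(1)$. Let $B_j=G\cap\{j\text{ is best for }g\}$. The success probability is at most
\begin{equation}\label{eq:succ}
o(1)+\sum_j\E\bigl[\mathbf 1\{g\in B_j\}\,\bar P_{\sigma_0g}[j\in\mathcal L]\bigr].
\end{equation}

\emph{Lowering the best arm.} Let $t=t_u^*$ be the point given by Lemma~\ref{lem:calc}. Since $\lambda\asymp u/\sqrt\ell\ge c$,
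\begin{equation}\label{eq:tstar}
\lambda t-z=\frac v{\sqrt{1+\lambda^2}}\asymp\sqrt\ell,\qquad \psi(t)=\ell+\frac{(\lambda t-z)^2}2=O(\ell).
\end{equation}
Put $D=(1+\eps)\lambda t$, which is at least $\sigma_0t\sqrt{(1+\eps)T/d}$. The function $q\mapsto\Phi(\Phi^{-1}(q)+D)$ is concave. At the point where its value is $\Phi(z')$, its slope is $e^{D^2/2-z'D}$. Lemma~\ref{lem:converse}, applied at $\vartheta=\sigma_0(g-ta(j))$, therefore gives
\[
\bar P_{\sigma_0g}[j\in\mathcal L]\le\Phi(z')+e^{D^2/2-z'D}\,q_j\bigl(\sigma_0(g-ta(j))\bigr).
\]

Change variables from $g$ to $g-ta(j)$. On $B_j$, the density ratio is bounded by \eqref{eq:down}. Hence
\[
\sum_j\E\bigl[\mathbf 1\{g\in B_j\}\,q_j(\sigma_0(g-ta(j)))\bigr]\le e^{-(1-4\iota)\psi(t)}\E\sum_jq_j(\sigma_0g)\le2Ne^{-(1-4\iota)\psi(t)} .
\]
The sets $B_j$ are disjoint, so \eqref{eq:succ} is at most $o(1)+\Phi(z')+e^\Lambda$, where
\[
\Lambda=\log(2N)+D^2/2-z'D-(1-4\iota)\psi(t).
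\]
Using $\log(2N)=\ell+O(\log\ell)$ and \eqref{eq:tstar},
\[
\Lambda=\frac{(\lambda t)^2}2-z'\lambda t-\frac{(\lambda t-z)^2}2+O(\log\ell)=-(z'-z)\lambda t+O(\log\ell).
\]
Since $\lambda t\asymp\sqrt\ell$, we have $\Lambda\to-\infty$. This proves the claim and the theorem. \qed

\end{document}
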